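\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{theoremintro}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\SG}{\mathcal{S}_{\mathcal{G}}}
\newcommand{\DP}{\mathcal{D}_{\mathcal{G}}^{+}}
\newcommand{\DZ}{\mathcal{D}_{\mathcal{G}}^{0}}
\newcommand{\PG}{\mathbb{P}_{\mathcal{G}}^{+}}

\title{Pseudo-likelihood Estimators for Graphical Models:\\ A Lower Bound and Two Separations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roycraft and Rajaratnam bounded the number of observations needed for the \textsc{concord} and \textsc{conspace} estimators to exist and be unique. The number needed for almost all data is the weak pseudo-likelihood rank of the graph, and the number needed for all data in general position is the strong rank. Each is at least its Gaussian counterpart, and the weak rank is at most the generic completion rank $\ell$. We study how much room these bounds leave. First, the strong rank of every graph is at least $\ell-2$, and Vandermonde data always witness this bound. Second, for every $N\geq 37$ there is a complete multipartite graph with weak rank $N$ and $\ell=N+2$, so the upper bound $\ell$ can be wrong by two observations. Third, on an explicit family of graphs, the ratio of the strong pseudo-likelihood rank to the strong Gaussian rank tends to $4/3$. We do not determine whether any of these three constants is extremal over all graphs.
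\end{abstract}

\section{Introduction}

A sparse inverse covariance matrix can often be estimated from far fewer observations than there are variables. How few depends on the graph and on the estimator. For the Gaussian maximum likelihood estimator (\textsc{mle}), this question has been studied through matrix completion, connectivity and rigidity \citep{Uhler2012, BenDavid2015, GS2018, BS2019, Bernstein2021}. \citet{RR2023} took up the question for two convex pseudo-likelihood estimators: \textsc{concord} \citep{Khare2015} and \textsc{conspace}, the convex form of \textsc{space} \citep{Peng2009, LeeHastie2015}.

Two guarantees must be distinguished. The \emph{weak} ranks $\gamma$ (Gaussian) and $\rho$ (pseudo-likelihood) are the sample sizes that give a unique estimate for almost all data. The \emph{strong} ranks $\gamma^*$ and $\rho^*$ do so for all data in general position. Let $\ell$ be the generic completion rank of the graph, $\delta$ its degeneracy and $\kappa^*$ its subgraph connectivity. The results of \citet{RR2023}, with the first inequality of the second chain supplied by \citet{BenDavid2015}, give
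\begin{equation}\label{eq:known}
\gamma\leq\rho\leq\ell,
\qquad\qquad
\kappa^*+1\leq\gamma^*\leq\rho^*\leq\delta+1 .
\end{equation}

These chains raise three questions. The first is how $\ell$ compares with $\rho^*$. \citet[Corollary~2]{RR2023} bound $\rho$ by $\min\{\rho^*,\ell\}$ and leave the two terms unordered. Our first result shows that taking this minimum can improve on $\ell$ by at most two.

\begin{theoremintro}
For every graph, $\rho^*\geq \ell-2$.
\end{theoremintro}

The second question is whether $\rho=\ell$. The proof of $\rho\leq\ell$ ignores the positivity of the diagonal of the estimate, and Appendix~C of \citet{RR2023} proposes a computation to exploit it. We show that positivity can save two observations.

\begin{theoremintro}
For every $N\geq37$ there is a complete multipartite graph with $\rho=N$ and $\ell=N+2$.
\end{theoremintro}

The third question is whether pseudo-likelihood costs anything under the strong guarantee. The strong ranks agree whenever $\kappa^*=\delta$, as for chordal graphs, cycles, grids and complete bipartite graphs. In general the cost can be a constant fraction of the sample.

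\begin{theoremintro}
For every $m\geq3$ there is a graph on $3m$ vertices with $\gamma^*=\lfloor 3m/2\rfloor+1$ and $\rho^*=2m-1$.
\end{theoremintro}

Section~\ref{sec:prelim} fixes notation and discusses earlier work. Section~\ref{sec:general} describes the matrices that obstruct estimation. Section~\ref{sec:ranks} states the main results in full, along with what they leave open. All proofs are in Appendix~\ref{sec:proofs}, and Appendix~\ref{sec:values} tabulates the strong ranks of the examples.

\section{Preliminaries, Notation, and Literature Review}\label{sec:prelim}

Let $\G=(V,E)$ be a graph with $V=\{1,\dots,p\}$. Write $\SG$ for the real symmetric $p\times p$ matrices $\Omega$ with $\Omega_{vw}=0$ for all distinct non-adjacent $v,w$. Within $\SG$, let $\PG$ be the positive semidefinite matrices, $\DP$ those with nonnegative diagonal, and $\DZ$ those with zero diagonal. The principal submatrix on a vertex set $C$ is $\Omega[C]$, and $e_1,e_2,\dots$ are standard basis vectors.

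The data form a matrix $X\in\R^{n\times p}$ with $1\leq n\leq p$. We put $K_X=\{\Omega\colon X\Omega=0\}$ and $S=X^\top X/n$. The data are in \emph{general position} if every $n$ columns of $X$ are linearly independent. Equivalently, every $n\times n$ principal submatrix of $S$ is nonsingular.

The \textsc{concord} and \textsc{conspace} estimators minimize, respectively,
\[
\sum_{v}\Big(\Omega_{\cdot v}^\top S\,\Omega_{\cdot v}-2\log\Omega_{vv}\Big)
\qquad\text{and}\qquad
\sum_{v}\Big(\frac{\Omega_{\cdot v}^\top S\,\Omega_{\cdot v}}{\Omega_{vv}}-2\log\Omega_{vv}\Big)
\]
over the matrices in $\SG$ with positive diagonal. The Gaussian \textsc{mle} minimizes $\operatorname{tr}(S\Omega)-\log\det\Omega$ over the positive definite matrices in $\SG$.

\begin{definition}[Weak and strong ranks]
The weak pseudo-likelihood rank $\rho(\G)$ is the least positive integer $r$ such that, for each $n\geq r$, both pseudo-likelihood objectives have a unique minimizer for almost every $X\in\R^{n\times p}$. The strong rank $\rho^*(\G)$ requires this for every $X$ in general position. The Gaussian ranks $\gamma(\G)$ and $\gamma^*(\G)$ are defined likewise from the Gaussian objective.
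\end{definition}

The degeneracy $\delta$ is the largest minimum degree of a subgraph, and $\kappa^*$ is the largest vertex connectivity of a subgraph. Our three theorems use only the following known facts.

\begin{enumerate}
\item[(F1)] Each pseudo-likelihood objective has a minimizer if and only if $K_X\cap\DP=K_X\cap\DZ$. It has a unique minimizer if and only if $K_X\cap\DP=\{0\}$ \citep[Lemma~1]{RR2023}.
\item[(F2)] The Gaussian \textsc{mle} exists, and is then unique, if and only if $K_X\cap\PG=\{0\}$ \citep[Lemma~2]{RR2023}.
\item[(F3)] The generic completion rank $\ell(\G)$ is the least $n$ such that $K_X\cap\SG=\{0\}$ for almost every $X\in\R^{n\times p}$ \citep[Theorem~6.3]{GS2018}. This number is also the sample size needed by the score matching estimator of \citet{FL2015}.
\end{enumerate}

We shall also use a standard principle. Suppose that a homogeneous linear system has coefficients that are polynomials in some parameters. If it has only the zero solution for one parameter value, then it has only the zero solution for almost every value. In particular, when $n<\ell$ we have $K_X\cap\SG\neq\{0\}$ for \emph{every} $X\in\R^{n\times p}$.

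The closest earlier separation is that of \citet{BS2019}, who showed that the complete bipartite graph $K_{5,5}$ has $\gamma=4$ and $\ell=5$. With four observations, this graph has a nonzero matrix in $K_X\cap\DZ$, formed from a linear dependence on each side. Hence it has $\gamma<\rho=\ell$, while \eqref{eq:known} gives $\gamma^*=\rho^*=6$. It therefore separates neither of the pairs considered here.

In rigidity theory, the elements of $K_X\cap\SG$ are called stress matrices. \citet{Bernstein2021} study $\gamma$ in that language. Positive semidefinite stresses in general position arise from the orthogonal representations of \citet{LSS1989}, which underlie the lower bound of \citet{BenDavid2015}; see also \citet{CGT2023}.

Two ingredients of our proofs come from this literature. Lemma~\ref{lem:parts}(ii) is the argument of \citet{BolkerRoth1980} for stresses on complete bipartite graphs. Theorem~\ref{thm:lower} rescales the entries of a stress on the moment curve by differences of the curve parameters. A rescaling of this kind appears in \citet{CRS2023}, who use it to identify several rigidity matroids with each other on that curve.

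\section{General Characterization of Obstructions}\label{sec:general}

By (F1) and (F2), estimation fails exactly when the data annihilate a nonzero matrix in the relevant cone. For the strong ranks, the data can be removed from this condition. Given a nonzero symmetric matrix $\Omega$, let $d(\Omega)$ be the least number of nonzero entries of a nonzero vector in its column space.

\begin{lemma}\label{lem:support}
A nonzero symmetric $\Omega$ satisfies $X\Omega=0$ for some $X\in\R^{n\times p}$ in general position if and only if $n<d(\Omega)$. Consequently,
\[
\gamma^*(\G)=\max_{0\neq\Omega\in\PG}d(\Omega),
\qquad
\rho^*(\G)=\max_{0\neq\Omega\in\DP}d(\Omega).
\]
\end{lemma}

For the weak rank it is easier to work with the kernel of the data. The following is the usual Gale duality.

\begin{lemma}\label{lem:gale}
Let $X\in\R^{n\times p}$ have rank $n<p$, put $k=p-n$, and let the rows of $Z=[z_1,\dots,z_p]\in\R^{k\times p}$ be a basis of $\ker X$. Then $Q\mapsto Z^\top QZ$ is a bijection from the symmetric $k\times k$ matrices onto the symmetric matrices in $K_X$. If $X$ is standard Gaussian, then $\ker X$ has the same law as the row space of a standard Gaussian $k\times p$ matrix.
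\end{lemma}

Statements about almost all data may thus be proved with independent standard Gaussian vectors $z_v\in\R^k$. Each missing edge $\{v,w\}$ imposes the equation $z_v^\top Qz_w=0$. When the graph has two large independent sets, their equations reduce $Q$ to a small rectangular matrix.

\begin{lemma}\label{lem:parts}
Let $Z$ be standard Gaussian, with row space $\ker X$. Let $P_1,P_2$ be disjoint independent sets of $\G$ whose sizes satisfy $a_1,a_2<k<a_1+a_2$. Put
\[
t=k-a_2,\qquad s=k-a_1,\qquad c=a_1+a_2-k .
\]
There are random vectors $\alpha_v\in\R^t$ and $\beta_v\in\R^s$, $v\in V$, with the following properties. Conditionally on $(z_v)_{v\in P_1\cup P_2}$, the pairs $(\alpha_v,\beta_v)$ with $v\notin P_1\cup P_2$ are independent and have everywhere positive densities. Moreover, almost surely:
\begin{enumerate}
\item[(i)] The formula
\begin{equation}\label{eq:M}
\Omega(M)_{vw}=\alpha_v^\top M\beta_w+\alpha_w^\top M\beta_v
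\end{equation}
defines a linear bijection from $\R^{t\times s}$ onto the symmetric $\Omega\in K_X$ with $\Omega[P_1]=0$ and $\Omega[P_2]=0$.
\item[(ii)] If $\binom{c+1}{2}\geq a_1+a_2$, then every matrix in $K_X\cap\SG$ has the form \eqref{eq:M}.
\end{enumerate}
\end{lemma}

\section{Pseudo-likelihood ranks: a lower bound and two separations}\label{sec:ranks}

We begin with the bound that holds for all graphs. It is witnessed by a data matrix that depends on the graph only through $p$ and $\ell$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every graph, $\rho^*\geq\ell-2$. More precisely, suppose $\ell\geq4$, let $\tau_1,\dots,\tau_p$ be any distinct real numbers, and let $X$ be the $(\ell-3)\times p$ Vandermonde matrix $X_{iv}=\tau_v^{\,i-1}$. Then $K_X\cap\DZ\neq\{0\}$, so neither pseudo-likelihood objective has a unique minimizer.
\end{theorem}

The generic completion rank is therefore an upper bound for the weak rank and, up to two observations, a lower bound for the strong rank. The proof multiplies the entries of an arbitrary stress by $(\tau_v-\tau_w)^2$. This removes the entire diagonal at a cost of two observations, however large the graph is.

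\begin{remark}
For matrices with zero diagonal, the cost of two cannot be reduced. The complete graph on $p\geq3$ vertices has $\ell=p$. For $p-2$ observations in general position, the vectors $z_v\in\R^2$ are pairwise linearly independent. A quadratic form on $\R^2$ that vanishes at three such vectors is zero, so $K_X\cap\DZ=\{0\}$.
\end{remark}

We turn to the weak rank.

\begin{definition}
For $N\geq37$, let $\HH_N$ be the complete multipartite graph with one part of size $27$, one part of size $15$, four parts of size $7$, and $N-37$ parts of size $1$. It has $N+33$ vertices.
\end{definition}

\begin{theorem}[Separation from the generic completion rank]\label{thm:weak}
For every $N\geq37$, $\rho(\HH_N)=N$ and $\ell(\HH_N)=N+2$.
\end{theorem}

With $N$ or $N+1$ observations, the score matching equations for $\HH_N$ are singular for all data. At the same sample sizes, \textsc{concord} and \textsc{conspace} almost surely exist and are unique.

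The parts of $\HH_N$ have different roles. The two large parts put every stress in the form \eqref{eq:M}. With $N$ observations, each part of size $7$ then imposes a linear relation on its own diagonal entries, and the coefficients of that relation are squares. Nonnegativity turns this one equation into seven. The extra equations outweigh the loss of two observations.

Our last construction compares the strong ranks.

\begin{definition}
Let $\G_m$ consist of two cliques $C_1,C_2$ and an independent set $B$, pairwise disjoint and each of size $m$. Every vertex of $B$ is adjacent to every vertex of $C_1\cup C_2$, and there are no edges between $C_1$ and $C_2$.
\end{definition}

\begin{theorem}[Separation from the Gaussian rank]\label{thm:strong}
For every $m\geq3$,
\[
\gamma^*(\G_m)=\lfloor 3m/2\rfloor+1,
\qquad
\rho^*(\G_m)=2m-1 .
\]
Moreover, there are $2m-2$ observations in general position for which neither pseudo-likelihood objective has a minimizer.
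\end{theorem}

Thus a reverse inequality $\rho^*\leq a\gamma^*+b$ valid for all graphs requires $a\geq4/3$. The failure in Theorem~\ref{thm:strong} is a failure of existence, so a rule for selecting among minimizers would not repair it.

The separation comes from the block on $B$. The two sides of the graph each contribute to this block, and their off-diagonal contributions must cancel. Two indefinite matrices of rank two can cancel exactly while keeping positive diagonals on the cliques. Two positive semidefinite matrices that involve all of $B$ can cancel off the diagonal only if their ranks sum to at least $m$.

\begin{remark}
We have not shown that the constants in Theorems~\ref{thm:lower}--\ref{thm:strong} are extremal. We do not know whether $\rho^*\geq\ell$ always holds. Nor do we know whether $\ell-\rho$ can exceed two: Vandermonde data form a null set, so Theorem~\ref{thm:lower} does not bound $\rho$. The ratio $\rho^*/\gamma^*$ is bounded by an absolute constant. This follows from \eqref{eq:known}, because average degree at least $10k/3$ forces a $(k+1)$-connected subgraph for $k\geq1$ \citep{Carmesin2020}. Hence a constant factor is the largest possible order of separation in Theorem~\ref{thm:strong}, although the best factor may exceed $4/3$.
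\end{remark}

\appendix

\section{Proofs of main results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
If $X\Omega=0$, every vector in the column space of $\Omega$ is a linear dependence among the columns of $X$. General position then gives $d(\Omega)>n$.

Conversely, suppose $n<d(\Omega)$, and let the rows of $Y$ be a basis of $\ker\Omega$. The linear dependences among the columns of $Y$ form the column space of $\Omega$. So for each set $T$ of $n$ vertices, the corresponding columns $Y_T$ are independent. For a variable matrix $R$ with $n$ rows, $\det(RY_T)$ is therefore a nonzero polynomial in $R$. Choose $R$ at which none of these finitely many polynomials vanishes. Then $X=RY$ is in general position and $X\Omega=0$.

The two formulas follow from (F1) and (F2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gale}]
Since $XZ^\top=0$ and $Z$ has full row rank, $Q\mapsto Z^\top QZ$ is an injection into $K_X$. Let $\Pi=Z^\top(ZZ^\top)^{-1}Z$ be the orthogonal projection onto $\ker X$. A symmetric $\Omega\in K_X$ satisfies $\Omega=\Pi\Omega\Pi$, which has the required form. Finally, both random subspaces in the statement have dimension $k$ almost surely and have orthogonally invariant laws. There is only one such law.
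\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parts}]
Let $E_i$ be the span of $\{z_v\colon v\in P_i\}$. Almost surely $\dim E_i=a_i$ and $E_1+E_2=\R^k$, so $I=E_1\cap E_2$ has dimension $c$. Choose complements $E_i=I\oplus F_i$ and bases of $F_1,F_2$, using only the vectors $(z_v)_{v\in P_1\cup P_2}$. Then
\[
\R^k=I\oplus F_1\oplus F_2,\qquad \dim F_1=t,\qquad \dim F_2=s .
\]
Let $\alpha_v$ and $\beta_v$ be the coordinates of the components of $z_v$ in $F_1$ and $F_2$. The map $z_v\mapsto(\alpha_v,\beta_v)$ is linear and surjective, which gives the assertion about conditional laws.

(i) By Lemma~\ref{lem:gale}, the matrices in question correspond to the symmetric bilinear forms that vanish on $E_1\times E_1$ and $E_2\times E_2$. Such a form pairs $I$ to zero with $E_1+E_2=\R^k$. It is determined by its block $M$ on $F_1\times F_2$, and that block is arbitrary. This is \eqref{eq:M}.

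(ii) Let $\Omega=Z^\top QZ\in\SG$, and let
\[
\Lambda=\Big\{\lambda\in\R^{P_1\cup P_2}\colon \sum_v\lambda_vz_v=0\Big\}.
\]
For $\lambda\in\Lambda$, put $\eta=\sum_{v\in P_1}\lambda_vz_v=-\sum_{v\in P_2}\lambda_vz_v$. Both $\Omega[P_1]$ and $\Omega[P_2]$ are diagonal. Computing $\eta^\top Q\eta$ from the two expressions for $\eta$ gives
\begin{equation}\label{eq:BR}
\sum_{v\in P_1}\lambda_v^2\,\Omega_{vv}=\sum_{v\in P_2}\lambda_v^2\,\Omega_{vv}.
\end{equation}
Let $w_v\in\R^c$ be the columns of a matrix whose rows are a basis of $\Lambda$. As \eqref{eq:BR} holds for all $\lambda\in\Lambda$,
\[
\sum_{v\in P_1}\Omega_{vv}\,w_vw_v^\top-\sum_{v\in P_2}\Omega_{vv}\,w_vw_v^\top=0 .
\]
Linear independence of the matrices $w_vw_v^\top$ depends only on $\Lambda$. By the last assertion of Lemma~\ref{lem:gale}, its probability can be computed with independent Gaussian $w_v$. Rank-one matrices span the symmetric $c\times c$ matrices, and $a_1+a_2\leq\binom{c+1}{2}$, so this probability is one. Hence, almost surely, every $\Omega\in K_X\cap\SG$ has $\Omega_{vv}=0$ on $P_1\cup P_2$, and (i) applies.
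\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\ell\leq3$, the bound follows from $\rho^*\geq1$. Suppose $\ell\geq4$ and put $n=\ell-3$. Let $X'$ be the $(n+2)\times p$ Vandermonde matrix with the same nodes as $X$. Since $n+2<\ell$, there is a nonzero $\Omega\in\SG$ with $X'\Omega=0$. The first row of $X'$ consists of ones, so the columns of $\Omega$ sum to zero. In particular, $\Omega$ has a nonzero off-diagonal entry.

Let $T=\operatorname{diag}(\tau_1,\dots,\tau_p)$ and define
\[
\Psi=T^2\Omega-2T\Omega T+\Omega T^2,
\qquad\text{so that}\qquad
\Psi_{vw}=(\tau_v-\tau_w)^2\,\Omega_{vw}.
\]
Then $\Psi\in\DZ$, and $\Psi\neq0$ because the nodes are distinct. Every row of $X$, $XT$ and $XT^2$ is a row of $X'$. Therefore
\[
X\Psi=(XT^2\Omega)-2(XT\Omega)T+(X\Omega)T^2=0 .
\]
By (F1), neither objective has a unique minimizer at $X$. A Vandermonde matrix with distinct nodes is in general position, so $\rho^*>n$.
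\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Write $\G=\HH_N$. Let $P_1,P_2$ be the parts of sizes $a_1=27$ and $a_2=15$, and let $C_1,\dots,C_4$ be the parts of size $7$. We apply Lemma~\ref{lem:parts} at four sample sizes, with $k=N+33-n$:
\[
\begin{array}{c|cccc}
n & k & t & s & c\\ \hline
N+2 & 31 & 16 & 4 & 11\\
N+1 & 32 & 17 & 5 & 10\\
N & 33 & 18 & 6 & 9\\
N-1 & 34 & 19 & 7 & 8
\end{array}
\]
Part (i) of the lemma applies in every row. Part (ii) applies in the first three rows, where $\binom{c+1}{2}\geq45>42$. Throughout, we condition on $(z_v)_{v\in P_1\cup P_2}$. The matrix $\Omega(M)$ belongs to $\SG$ exactly when all four blocks $\Omega(M)[C_q]$ are diagonal.

\medskip\noindent\emph{Step 1: $\ell>N+1$.}
For $n=N+1$, the matrix $M$ has $17\cdot5=85$ entries. Making the four blocks diagonal imposes $4\binom72=84$ homogeneous linear equations. Thus $K_X\cap\SG\neq\{0\}$ almost surely. Deleting observations only enlarges $K_X$, so the same holds for all smaller $n$.

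\medskip\noindent\emph{Step 2: $\ell\leq N+2$.}
For $n=N+2$, the matrix $M$ is $16\times4$. It suffices to give one choice of the pairs $(\alpha_v,\beta_v)$ for which the $84$ equations force $M=0$. Assign to the seven vertices of $C_q$ the pairs
\[
(e_{4q},e_i)\quad(1\leq i\leq4),
\qquad
(e_{4q-j},0)\quad(1\leq j\leq3).
\]
The equation for one vertex of each kind is $M_{4q-j,\,i}=0$. The equation for two vertices of the first kind is $M_{4q,\,i}+M_{4q,\,i'}=0$, for $i\neq i'$. Four numbers whose pairwise sums vanish are all zero. So rows $4q-3,\dots,4q$ of $M$ vanish for each $q$, and $M=0$.

\medskip\noindent\emph{Step 3: $\rho\leq N$.}
For $n=N$, the matrix $M$ is $18\times6$. Let $\Omega=\Omega(M)\in K_X\cap\DP$. For each $q$, the seven vectors $\beta_v\in\R^6$ with $v\in C_q$ satisfy a nontrivial relation $\sum_{v\in C_q}u_v\beta_v=0$. Almost surely any six of them are independent, so every $u_v$ is nonzero. Since $\Omega[C_q]$ is diagonal, \eqref{eq:M} gives
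\[
\sum_{v\in C_q}u_v^2\,\Omega_{vv}
=u^\top\Omega[C_q]\,u
=2\Big(\sum_{v\in C_q}u_v\alpha_v\Big)^{\!\top}M\Big(\sum_{v\in C_q}u_v\beta_v\Big)=0 .
\]
The diagonal of $\Omega$ is nonnegative, so each $\Omega_{vv}$ in this sum is zero. Hence
\begin{equation}\label{eq:allzero}
\alpha_v^\top M\beta_w+\alpha_w^\top M\beta_v=0
\qquad\text{for all }v,w\in C_q,\ 1\leq q\leq4,
\end{equation}
now including $v=w$.

It remains to show that the linear system \eqref{eq:allzero} almost surely forces $M=0$. Again one choice of its parameters suffices. Assign the pairs
\[
\begin{aligned}
C_1&\colon\ (e_i,e_i)\quad(1\leq i\leq6), &&\text{and } (e_8,0),\\
C_2&\colon\ (e_{i+1},e_i)\quad(1\leq i\leq6), &&\text{and } (e_9,0).
\end{aligned}
\]
The equations involving the last vertex of each part say that rows $8$ and $9$ of $M$ vanish. The other equations are
\begin{equation}\label{eq:skew}
M_{i,j}=-M_{j,i},
\qquad
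M_{i+1,j}=-M_{j+1,i}
\qquad(1\leq i,j\leq6).
\end{equation}
For $i\leq6$ and $j\leq5$, they give $M_{i+1,j}=-M_{j+1,i}=M_{i,j+1}$. Thus the top $7\times6$ block of $M$ is constant on each antidiagonal $i+j=2,\dots,13$. Taking $i=j$ in \eqref{eq:skew} gives $M_{i,i}=M_{i+1,i}=0$ for $1\leq i\leq6$. Every antidiagonal contains one of these entries, so the first nine rows of $M$ vanish.

For $C_3$ and $C_4$, use the same assignments with the index of each $\alpha_v$ increased by $9$. The last nine rows vanish as well. Therefore $K_X\cap\DP=\{0\}$ almost surely. Further observations only shrink $K_X$, so (F1) gives $\rho\leq N$.

\medskip\noindent\emph{Step 4: $\rho>N-1$.}
For $n=N-1$, the matrix $M$ has $19\cdot7=133$ entries, while \eqref{eq:allzero} consists of $4\binom82=112$ equations. Condition also on the vectors of $C_1,\dots,C_4$, and fix a nonzero solution $M$. Then $\Omega(M)$ is a nonzero element of $K_X\cap\SG$ whose diagonal vanishes on the six parts of size greater than one.

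At any remaining vertex $v$, the diagonal entry is $2\alpha_v^\top M\beta_v$. This is positive on a nonempty open set of pairs $(\alpha_v,\beta_v)$. These pairs are conditionally independent and have positive densities. So $\Omega(M)\in\DP$ with positive probability, and (F1) gives $\rho>N-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Write $\G=\G_m$. We compute both maxima in Lemma~\ref{lem:support}.

\medskip\noindent\emph{Step 1: $\rho^*\geq2m-1$, with failure of existence.}
Choose distinct real numbers $\tau_v$, $v\in V$, that are positive on $C_1$ and negative on $C_2$. For $i=1,2$, let $\Omega^{(i)}$ have entries $\tau_v+\tau_w$ for $v,w\in C_i\cup B$, and zeros elsewhere. Put $\Omega=\Omega^{(1)}-\Omega^{(2)}$. This matrix vanishes on $B\times B$ and $C_1\times C_2$, and its diagonal is positive on $C_1\cup C_2$. So $\Omega\in\DP\setminus\DZ$.

Any vector in its column space has entries
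\[
f(\tau_v)\ \text{ on }C_1,\qquad
g(\tau_v)\ \text{ on }C_2,\qquad
(f+g)(\tau_v)\ \text{ on }B,
\]
for some polynomials $f,g$ of degree at most one. If the vector is nonzero, at most one of $f$, $g$, $f+g$ is the zero polynomial. If none is, the vector has at least $3m-3\geq2m-1$ nonzero entries. If one is, the other two agree up to sign and vanish at no more than one of the $2m$ nodes on which they are evaluated. In both cases there are at least $2m-1$ nonzero entries.

Hence $d(\Omega)\geq2m-1$. Lemma~\ref{lem:support} gives $2m-2$ observations in general position with $\Omega\in K_X$. Since $\Omega\notin\DZ$, (F1) shows that no minimizer exists for these data.

\medskip\noindent\emph{Step 2: $\rho^*\leq2m-1$.}
Let $X$ be in general position with $2m-1$ rows, and let $\Omega\in K_X\cap\DP$. For $i=1,2$, the vectors in $\ker X$ supported on $C_i\cup B$ form a line. It is spanned by a vector $u^{(i)}$ that is nonzero at all $2m$ of these vertices. Each column of $\Omega$ indexed by $C_i$ is a multiple of $u^{(i)}$. Symmetry of $\Omega[C_i]$ then gives a scalar $\lambda_i$ such that
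\[
\Omega_{\cdot v}=\lambda_i\,u^{(i)}_v\,u^{(i)}\qquad(v\in C_i),
\]
and the sign of the diagonal gives $\lambda_i\geq0$.

The symmetric matrix $\Omega-\sum_i\lambda_iu^{(i)}u^{(i)\top}$ lies in $K_X$ and is supported on $B\times B$. The columns of $X$ indexed by $B$ are independent, so this matrix is zero. Since $B$ is an independent set,
\[
\lambda_1u^{(1)}_vu^{(1)}_w=-\lambda_2u^{(2)}_vu^{(2)}_w
\qquad\text{for distinct }v,w\in B .
\]
Multiply these equations over the three pairs in a three-element subset of $B$. The result is $\lambda_1^3b_1=-\lambda_2^3b_2$ with $b_1,b_2>0$. Thus $\lambda_1=\lambda_2=0$ and $\Omega=0$. By Lemma~\ref{lem:support}, no nonzero matrix in $\DP$ has $d(\Omega)>2m-1$.

\medskip\noindent\emph{Step 3: $\gamma^*\leq\lfloor3m/2\rfloor+1$.}
Let $0\neq\Omega\in\PG$ be the Gram matrix of vectors $y_v$ that span a Euclidean space $W$. The map $\xi\mapsto(\langle\xi,y_v\rangle)_{v\in V}$ is a linear bijection from $W$ onto the column space of $\Omega$. Let $B'=\{v\in B\colon y_v\neq0\}$ and $b=|B'|$. The vectors indexed by $B'$ are pairwise orthogonal, so $\dim W\geq\max\{1,b\}$.

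Let $W_1$ be the span of the vectors indexed by $C_1$, and let $W_2$ be its orthogonal complement in $W$. The vectors indexed by $C_2$ lie in $W_2$. So the image of $W_i$ in the column space is supported on $C_i\cup B'$, a set of size $m+b$. One of $W_1,W_2$ has dimension $h\geq\max\{1,\lceil b/2\rceil\}$. Its image contains a nonzero vector that vanishes at $h-1$ prescribed vertices of that set. Hence
\[
d(\Omega)\leq m+b-h+1\leq m+\lfloor b/2\rfloor+1\leq\lfloor3m/2\rfloor+1 .
\]

\medskip\noindent\emph{Step 4: $\gamma^*\geq\lfloor3m/2\rfloor+1$.}
Split $\R^m$ orthogonally as $W_1\oplus W_2$, with dimensions $h_1=\lceil m/2\rceil$ and $h_2=\lfloor m/2\rfloor$. For $v\in C_i$, take independent standard Gaussian vectors $y_v\in W_i$. Independently, let $(y_v)_{v\in B}$ be a uniformly random orthonormal basis of $\R^m$. The Gram matrix $\Omega$ lies in $\PG$.

Select $m+h_1$ vertices, with $r_1$, $r_2$ and $b$ of them in $C_1$, $C_2$ and $B$. The selected vectors from $B$ span a uniformly random subspace of dimension $b$. Almost surely, the span of all the selected vectors therefore has dimension
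\[
\min\big\{m,\ \min\{r_1,h_1\}+\min\{r_2,h_2\}+b\big\}.
\]
As $r_1,r_2\leq m$, both $r_1+b$ and $r_2+b$ are at least $h_1$. So each of the four numbers
\[
r_1+r_2+b,\qquad h_1+r_2+b,\qquad r_1+h_2+b,\qquad h_1+h_2+b
\]
is at least $m$, and the selected vectors span $\R^m$. Almost surely this holds for all selections at once. A nonzero vector in the column space of $\Omega$ then has at most $m+h_1-1$ zero entries. Hence $d(\Omega)\geq2m-h_1+1=\lfloor3m/2\rfloor+1$.
\end{proof}

\section{Exact values of the strong ranks}\label{sec:values}

Table~\ref{tab:values} places both families within the second chain of \eqref{eq:known}.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Graph & $\kappa^*+1$ & $\gamma^*$ & $\rho^*$ & $\delta+1$\\
\hline
$\HH_N$, $N\geq37$ & $N+7$ & $N+7$ & $N+7$ & $N+7$\\
$\G_m$, $m\geq3$ & $m+1$ & $\lfloor3m/2\rfloor+1$ & $2m-1$ & $2m$\\
\hline
\end{tabular}
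\end{center}
\caption{Strong ranks and their combinatorial bounds. For $\G_m$ with $m\geq5$, the four values are distinct.}
\label{tab:values}
\end{table}

In a complete multipartite graph, both $\kappa^*$ and $\delta$ equal the number of vertices outside a largest part. With \eqref{eq:known}, this gives the first row. Since $\rho(\HH_N)=N$, the row also shows that the connectivity bound of \citet{BenDavid2015} is specific to the strong ranks. Its extension to the weak ranks, stated in Corollaries~2 and~3 of \citet{RR2023}, does not hold in general and is not used here.

The graph $\G_m$ has minimum degree $2m-1$, and every subgraph with an edge contains a vertex of $C_1\cup C_2$. So $\delta=2m-1$. A subgraph that meets both cliques is disconnected by deleting its vertices in $B$, and any other subgraph has a vertex of degree at most $m$. Since $\G_m$ contains a clique on $m+1$ vertices, $\kappa^*=m$.

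\end{document}
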